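\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ord}{ord}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}

\begin{document}
\begin{frontmatter}

\title{Firing statistics of a recurrent inhibitory network. When the ISI
probability density of one binding neuron determines the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite, strongly connected network of binding neurons is studied in its
stationary regime. Each neuron has threshold at least 2 and its own Poisson
input. The neurons reset one another through delayed inhibitory lines, each
carrying at most one impulse. One neuron is recorded, and only the probability
density of a single interspike interval (ISI) is retained. We obtain an exact
formula for the jumps of all derivatives of this density. We then assume that
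all delays are shorter than all memory times, that a line between two neurons
is faster than any detour, and that the delays and memory times are rationally
independent. Within this class, the ISI density determines the number of
neurons, the directed wiring diagram including autapses, and every delay,
memory time and threshold. The input intensities are arbitrary and need not be
known. If, in addition, some unrecorded neuron receives no line from the
recorded one, the singular points of the density are dense in a half-line.
These results concern the exact density, not estimation from finite data.
\end{abstract}

\begin{keyword}
Inhibitory network \sep Delayed feedback \sep Poisson process \sep
Interspike interval density \sep Hidden neurons \sep Inverse problem
\end{keyword}
\end{frontmatter}

\section{Introduction}

The histogram of interspike intervals (ISIs) is among the simplest measurements
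that can be made on a neural network. It needs one cell, and it discards the
order in which the intervals occur. Vidybida and Kravchuk \cite{VK} asked how
the construction of a network shows itself in the firing statistics of its
members. They solved the smallest case, a binding neuron with threshold 2 that
inhibits itself through one delayed line. Its ISI density has a jump at the
delay, so the delay can be read from the density. The jump persists for other
neuronal models \cite{VS} and for renewal input \cite{SV}, and the ISI sequence
is not Markov \cite{KV}. All these results concern one neuron and one line.

The inverse problem for larger networks is usually posed for many simultaneously
recorded spike trains, and the connections sought are those between recorded
units, see e.g. \cite{CMT}. For a fully observed Hawkes process, delays can be
identified from the jumps of the conditional intensity \cite{YML}. ISI
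distributions have been used in simulation-based inference of the connection
probability of a random network \cite{CGP}. We know of no earlier theorem that
recovers a network of unknown size from the ISI density of one of its neurons.

In this paper we prove such a theorem for networks made of the neurons and
lines of \cite{VK}. Every strongly connected wiring diagram is allowed. The
delays must be shorter than the memory times, as in \cite{VK}, and must obey a
triangle inequality. The delays and memory times together must be rationally
independent. We show that two such networks which differ in size, wiring,
delays, memory times or thresholds never have the same ISI density, whatever
their input intensities.

The idea of decoding a graph from singularities at sums of rationally
independent lengths comes from the spectral theory of quantum graphs
\cite{GS,KN}, where it rests on a trace formula for a linear operator. The
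present system is nonlinear and stochastic. We derive a substitute for the
trace formula, and then find enough singularities whose terms cannot cancel.

\section{Methods}\label{methods}

\subsection{Binding neurons}

The network has a finite set $V$ of binding neurons \cite{BN}. One of them,
$o$, is \emph{recorded}, and the others are \emph{hidden}. Neuron $v$ is driven
by a Poisson stream of intensity $\lambda_v>0$, and the streams are independent.
An impulse of this stream at time $s$ is called an \emph{input} with
\emph{position} $(v,s)$. The neuron stores each input for its memory time
$\tau_v>0$. When an input brings the number stored to the threshold $N_v\ge2$,
the neuron emits a spike and clears its memory. We then say that this input
\emph{fires}.

\subsection{Action of the lines}

The lines form a nonempty set $E\subset V\times V$. A line $e=(u,v)$ has delay
$\Delta_e>0$ and is an \emph{autapse} if $u=v$. A spike of $u$ enters, or
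\emph{launches}, every line leaving $u$ that is empty at that moment. After
time $\Delta_e$ the impulse leaves $e$ and \emph{resets} $v$, that is, erases
its memory. The dynamics is thus given by two rules.

\begin{itemize}
\item[(F)] Let $y$ be an input of $v$, and let $x$ be the $(N_v-1)$-th input of
$v$ before $y$. Then $y$ fires if and only if neither $x$ nor any input of $v$
between them fires, $v$ is not reset between them, and they are less than
$\tau_v$ apart.
\item[(L)] A firing input of $u$ launches $e=(u,v)$ if and only if $e$ was not
launched during the preceding time $\Delta_e$.
\end{itemize}

The streams run over the whole time axis. Almost surely there are arbitrarily
early gaps, without any input, that are longer than all $\tau_v$ and $\Delta_e$.
After such a gap all memories and lines are empty. Hence the rules define a
unique stationary regime.

A \emph{route} is a directed walk along the lines, and its delay is the sum of
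their delays. Throughout, the network is \emph{strongly connected}: there is a
route from any neuron to any other. Let $D(u,v)$ be the least delay of a route
from $u$ to $v$, with $D(v,v)=0$. From Sec.~\ref{forward} on we also assume:

\begin{itemize}
\item[(C1)] $\max_e\Delta_e<\min_v\tau_v$.
\item[(C2)] A line $(u,v)$ with $u\ne v$ is faster than every other route from
$u$ to $v$.
\item[(C3)] The numbers $\tau_v$, $v\in V$, and $\Delta_e$, $e\in E$, are
linearly independent over $\mathbb Q$.
\end{itemize}

Condition (C2) holds, for example, if each delay is a fixed positive synaptic
time plus a term proportional to distance, or if no delay is twice another or
more. For every wiring diagram, (C1) and (C2) define a nonempty open set of
parameters, and (C3) removes a set of measure zero.

Under (C3) fastest routes are unique. Let $A_v$ be the fastest route from $o$ to
$v$, and $B_v$ the fastest route from $v$ to $o$. By (C2) they have no
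\emph{shortcuts}: no line leads from a neuron of such a route to a later one
other than the next. For hidden $v$ put $\rho_v=D(o,v)+D(v,o)$, and let $\rho_o$
be the least delay of a nonempty closed route through $o$. Let $\alpha_v$ be the
delay of the autapse of $v$, with $\alpha_v=0$ if there is none.

\subsection{Derivation outline}

Add two inputs $x_*=(o,0)$ and $z=(o,t)$, $t>0$, to the Poisson inputs. Let
$F_t$ be the indicator that they produce two consecutive spikes of $o$. For a
Poisson process $\eta$ with diffuse intensity measure $\mu$ and a measurable
$h\ge0$, the Mecke formula \cite[Theorem 4.4]{LP} reads
\[
\mathbb E\sum_{x\ne y\in\eta}h(x,y,\eta)
=\iint\mathbb E\,h(x,y,\eta\cup\{x,y\})\,\mu(dx)\,\mu(dy).
\]
Counting pairs of consecutive spikes with it gives the stationary ISI density
\begin{equation}\label{P}
P(t)=\frac{\lambda_o^2}{\nu}\,\mathbb E F_t ,
\end{equation}
where $\nu>0$ is the firing rate of $o$. We will see that the jumps
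\[
J_k(t)=P^{(k-1)}(t+0)-P^{(k-1)}(t-0),\qquad k=1,2,\dots,
\]
exist for all $t>0$. The \emph{order} $\ord t$ is the least $k$ with
$J_k(t)\ne0$, or $\infty$ if there is none. A point of finite order is
\emph{singular}.

First we express the jumps as signed sums over chains of exactly timed inputs.
Then we evaluate two kinds of chains. Those that move only forward in time
reveal the delays, memory times, thresholds and cycles of the network. Those
that make one excursion backward in time reveal the order of neurons and lines
along a route.

\section{Main calculation}

\subsection{Jumps of the derivatives}

Two inputs, or their positions, are \emph{linked} in the following four cases.
\begin{center}
\begin{tabular}{ll}
R-link (reset) via $e=(u,v)$: & $(u,s-\Delta_e)$ and $(v,s)$;\\
L-link (line) via $e=(u,v)$, $u\ne v$: & $(u,s-\Delta_e)$ and $(u,s)$;\\
M-link (memory) at $v$: & $(v,s-\tau_v)$ and $(v,s)$;\\
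Z-link (zero) at $v$: & two inputs at $(v,s)$.
\end{tabular}
\end{center}
These are all the ways in which a comparison of times in (F) or (L) can be a tie.

A \emph{cluster} is a finite, linearly ordered set of inputs added to the
Poisson ones. Ties are broken by delaying its $i$-th member by $i\varepsilon$,
with $\varepsilon>0$ sufficiently small. The order thus puts each link on one of
two \emph{sides}. Times quoted below do not include these displacements. Almost
surely no Poisson input is linked to another input, and we consider only
configurations with this property.

Let $S_k$ be the finite set of sums of at most $k$ terms $\pm\tau_v$ or
$\pm\Delta_e$. For a position $y=(v,s)$ write $\lambda_y=\lambda_v$.

\begin{lemma}\label{diff}
The density $P$ is $k-1$ times continuously differentiable outside $S_k$. For
every $t>0$ the jump $J_k(t)$ exists, and
\begin{equation}\label{J}
J_k(t)=\frac{\lambda_o^2}{\nu}\sum_{y_1,\dots,y_{k-1}}\
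\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,
\lambda_{y_1}\cdots\lambda_{y_{k-1}}\,\mathbb E F_t .
\end{equation}
Here $y_0=z$ and $y_k=x_*$. For $0<i<k$, the input $y_i$ runs over the positions
linked to at least one of $y_0,\dots,y_{i-1}$. The expectation is taken with the
cluster $y_0,\dots,y_k$ added. In its order, $y_i$ comes before all of
$y_0,\dots,y_{i-1}$ if $\sigma_i=+1$, and after all of them if $\sigma_i=-1$.
\end{lemma}

\begin{proof}
Let $C$ be a cluster that contains $z$ and moves rigidly with $t$. Let
$\varphi_C(t)$ be the expectation of $F_t$ with $C$ and $x_*$ added. Let
$\overline C$ be the finite set of positions linked to members of $C$. It
contains the positions of $C$.

Move $t$ to $t+h$. Apart from comparisons with $x_*$, a comparison of times can
change only if a Poisson input lies in one of the intervals of length $|h|$
swept by $\overline C$. This has probability $O(|h|)$. Hence $\varphi_C$ is
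continuous wherever no member of $C$ is linked to $x_*$. It has one-sided limits
everywhere: $\varphi_C(t+0)$ is obtained by placing $x_*$ before all members of
$C$, and $\varphi_C(t-0)$ by placing it after them.

Suppose that no position of $\overline C$ is linked to $x_*$, and let $h>0$. The
swept intervals contain two or more Poisson inputs with probability $O(h^2)$.
The interval swept by $y$ contains one with probability $\lambda_yh+O(h^2)$.
Before the move this input acts as a new last member of the cluster at $y$, and
after the move as a new first member. This description can fail only if another
Poisson input lies within $h$ of a position linked to $C\cup\{y\}$, which costs
a further factor $O(h)$. The case $h<0$ is symmetric. Therefore
\[
\varphi_C'(t)=\sum_{y\in\overline C}\lambda_y
\bigl(\varphi_{C\cup\{y\text{ first}\}}(t)
     -\varphi_{C\cup\{y\text{ last}\}}(t)\bigr).
\]
Start from $C=\{z\}$ in (\ref{P}) and apply this identity $k-1$ times, which is
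allowed outside $S_k$. The difference of the one-sided limits is (\ref{J}).
\end{proof}

\subsection{Chains}

Most terms of (\ref{J}) cancel. Fix $t$ and a configuration. In the notation of
the table above, call a link \emph{timely} if $s+D(v,o)\le t$, except that for
an L-link we require $s+\Delta_e+D(v,o)\le t$. A timely link with earlier end
$x$ and later end $y$ is \emph{active} under the following conditions.
\begin{itemize}
\item R-link: $x$ launches $e$.
\item L-link: $x$ launches $e$, and $y$ fires.
\item M-link: $x$ is the $(N_v-1)$-th input of $v$ before $y$, neither $x$ nor
any input of $v$ between them fires, and $v$ is not reset between them.
\item Z-link: always.
\end{itemize}
A \emph{chain for $t$} is a path of distinct cluster members from $x_*$ to $z$,
joined by active links, in a configuration with $F_t=1$. It may traverse a link
forward or backward in time. The side of a link is $+$ if the displacements
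increase the time increment in the direction of traversal, and $-$ otherwise.

\begin{theorem}\label{trace}
For any network of Sec.~\ref{methods}, without assuming (C1)--(C3), the
following holds.

(a) If $J_k(t)\ne0$, then some configuration with a cluster of $k+1$ members
contains a chain for $t$.

(b) If no chain for $t$ has fewer than $k$ links, then $J_i(t)=0$ for $i<k$, and
\begin{equation}\label{chainsum}
J_k(t)=\frac{\lambda_o^2}{\nu}\sum_{y,\sigma}\sigma_1\cdots\sigma_k\,
\lambda_{y_1}\cdots\lambda_{y_{k-1}}\,
\mathbb P\{y_k,y_{k-1},\dots,y_0\text{ is a chain}\}.
\end{equation}
The summation is as in (\ref{J}), and the $\sigma_i$ are the sides of the links.
\end{theorem}

\begin{proof}
Call the firing of $(v,s)$ \emph{relevant} if $s+D(v,o)\le t$. Call the launch
of $e=(u,v)$ at time $s$ relevant if $s+\Delta_e+D(v,o)\le t$. Since
$D(u,o)\le\Delta_e+D(v,o)$, rules (F) and (L) decide a relevant event from
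earlier relevant events and comparisons of times. Each tied comparison needed
for this is an active link. Indeed, (F) needs the order of the inputs (Z), their
order relative to actual resets (R), and, only if its other conditions hold, the
comparison with $\tau_v$ (M). Rule (L) compares a firing input with actual
earlier launches (L, or R for an autapse).

Reorder the cluster so that no active link changes side. By induction in time,
starting from a long gap before the cluster, no relevant event changes. Thus
$F_t$ and the set of active links do not change.

Now fix the Poisson inputs and the positions in (\ref{J}). Reversing $\sigma_i$
changes only the order of $y_i$ relative to $y_0,\dots,y_{i-1}$. Suppose some
$y_i$, $1\le i\le k$, has no active link to these members. Reverse $\sigma_i$
for the least such $i$. This is an involution which preserves $F_t$ and reverses
the sign, so all such terms cancel. In the remaining terms the active links
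connect the cluster, which proves (a).

In case (b), a chain in a remaining term contains all $k+1$ members. There are
no active links between nonconsecutive members, since they would shorten it.
Each $y_i$ is actively linked to a member of lower index, so the chain is
$y_k,\dots,y_0$. Conversely, every term in which this sequence is a chain
remains.
\end{proof}

Consecutive M-links traversed in one direction form a \emph{run}. We will use
three properties of chains, which follow from the definitions.
\begin{itemize}
\item[(P1)] The earlier end of an R-link fires, and so do both ends of an
L-link. The earlier end of an M-link does not fire.
\item[(P2)] During a run, its neuron neither fires nor is reset.
\item[(P3)] Suppose a member is the later end of one link via an autapse and
the earlier end of another. Then there is a second cluster member at its
position. Indeed, to launch the autapse it must follow the reset, and it cannot
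then fire alone because $N_v\ge2$.
\end{itemize}

\subsection{Forward chains}\label{forward}

Assume (C1)--(C3) from now on. Let $\G$ be the set of all memory times and
delays, which we call \emph{basic times}. It is a basis of the additive group
$\Gamma$ that it generates. For $t=\sum_{b\in\G}t_b\,b\in\Gamma$ put
\[
\|t\|=\sum_b|t_b|,\qquad \deg t=\sum_b t_b .
\]
Each link changes the time by $0$ or by $\pm b$ with $b\in\G$. By
Theorem~\ref{trace}(a), every singular point lies in $\Gamma$, and
\begin{equation}\label{lower}
\ord t\ge\|t\|\ge\deg t .
\end{equation}
Call $t$ \emph{tight} if $\ord t=\deg t$. A chain with $\deg t$ links is a
\emph{forward} chain: it has no Z-link and traverses all its links forward. Call
a forward chain \emph{regular} if each L-link is followed by a link via the same
line.

\begin{lemma}\label{sign}
Suppose a regular forward chain contains the whole cluster. Then its positions
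determine its sides, and the product of the sides is $(-1)^r$, where $r$ is the
number of R-links.
\end{lemma}

\begin{proof}
By (P1), a member fires unless an M-link follows it. If the later end of an
R-link fires, it precedes the reset, so the side is $-$. If it begins a run, it
follows the reset by (P2), so the side is $+$. By (F), the last link of a maximal
run has side $-$ and the others have side $+$. The later end of an L-link
launches the line again, so the side is $+$. Finally, by (P1) every maximal run
is preceded by an R-link. Hence there is exactly one minus for each R-link.
\end{proof}

Let $\G_0\subset\G$ consist of all memory times and the delays of the lines
$(u,v)$ with $u\ne o$, $u\ne v$. Let $\Gamma_0$ be the group it generates. For a
line $e=(u,v)$ put
\[
T_e=D(o,u)+\Delta_e+D(v,o).
\]

\begin{lemma}\label{echo}
(a) $T_e$ is the least tight value with a positive coordinate at $\Delta_e$. If
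$\Delta_e\in\G_0$, then $T_e+n\Delta_e$ is tight for all $n\ge0$.

(b) $\rho_v+\tau_v$ is the least tight value with a positive coordinate at
$\tau_v$. All values $t_n=\rho_v+n\tau_v$, $n\ge1$, are tight, and
\begin{equation}\label{threshold}
\log|J_{\deg t_n}(t_n)|=-(N_v-2)\,n\log n+O(n).
\end{equation}

(c) Let $e=(o,v)$ with $v\ne o$. Then $T_e$ is the least tight value in
$\Delta_e+\Gamma_0$. The value $T_e+\sum_{x\in S}\tau_x$ is tight for every set
$S$ of hidden neurons of $B_v$, and $T_e+\Delta_c$ is tight for every line $c$
of $B_v$. Conversely, if $b\in\G_0$ and $T_e+b$ is tight, then $b$ is the memory
time of a neuron of $B_v$ or the delay of a line of $B_v$.

(d) If a hidden neuron $v$ has an autapse, then $\rho_v+n(\alpha_v+\tau_v)$ is
tight for all $n\ge1$.

(e) $\ord(\alpha_o+\tau_o)=2$. A point $t>0$ has order 1 if and only if
$t=\alpha_o$.
\end{lemma}

\begin{proof}
Let $t$ have nonnegative coordinates. By (\ref{chainsum}) and Lemma~\ref{sign},
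$t$ is tight if all forward chains for it are regular, all have the same number
of R-links, and one occurs with positive probability. We list the chains here.
Positivity is checked in the Appendix.

(a) In a forward chain, a link via $e$ begins at time $D(o,u)$ or later. Since it
is timely, $t\ge T_e$. A forward chain for $T_e+n\Delta_e$ has $n+1$ links via
$e$, and the last of them ends at time $D(o,u)+(n+1)\Delta_e$ or later. It is
timely only if it is an R-link and ends exactly then. So the chain follows $A_u$
by R-links, makes $n$ L-links and one R-link via $e$, and follows $B_v$ by
R-links.

(b) A forward chain with an M-link at $v$ contains a closed route of R-links
through $o$ and $v$. For $v=o$ this is because the first run is preceded by an
R-link. Hence $t\ge\rho_v+\tau_v$. For $t_n$ the chain must follow the fastest
such route, with one run of $n$ links at $v$. If $v=o$, the run comes at the end.
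Thus (\ref{chainsum}) has a single nonzero term. It is estimated in the Appendix,
which gives (\ref{threshold}).

(c) A forward chain for a value in $\Delta_e+\Gamma_0$ has exactly one link via
a line leaving $o$. This is its first link, since $x_*$ fires. It is an R-link,
since a timely L-link would give a spike of $o$ in $(0,t)$. Hence $t\ge T_e$.
For the two families stated, the remaining R-links must follow $B_v$. The other
links are one M-link at each $x\in S$, or one L-link via $c$ just before the
R-link via $c$.

For the converse, a memory time $b$ must belong to a visited neuron, and the
visited neurons are those of $B_v$. Let $b=\Delta_c$, where $c=(x,w)$ is not a
line of $B_v$. Each line is available once, so an R-link via $c$ would be a
shortcut of $B_v$. An L-link via $c$ would end at time $t-D(x,o)$. Its timeliness
would give $\Delta_c+D(w,o)\le D(x,o)$, which puts $c$ on $B_v$. Both cases are
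impossible.

(d) The chain visits $v$, so it follows $A_v$ and $B_v$ and has no L-links. All
such chains have $\deg\rho_v+n$ R-links.

(e) A chain of one link cannot consist of an M-link, by (P1), or of an L-link,
which would not be timely. So it is an R-link via the autapse of $o$, and (a)
gives the converse. A chain with at most two links for $\alpha_o+\tau_o$ consists
of an autapse link, or a Z-link if $\alpha_o=0$, followed by an M-link. By (P2)
and (F) the sides are $+,-$. So (\ref{chainsum}) has one nonzero term.
\end{proof}

Call a number $\beta>0$ \emph{persistent} if there are constants $t_0$ and $c$
such that $\ord(t_0+n\beta)\le n+c$ for all large integers $n$. This notion
refers to the function $P$ alone.

\begin{lemma}\label{persistent}
The set of persistent numbers is $\G_0$. The singular points generate $\Gamma$.
\end{lemma}

\begin{proof}
The elements of $\G_0$ are persistent by Lemma~\ref{echo}(a),(b). Let $\beta$ be
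persistent. Then $\beta\in\Gamma$, and (\ref{lower}) gives $\|\beta\|\le1$, so
$\beta\in\G$. By Theorem~\ref{trace}(a), a cluster of at most $n+c+1$ members
contains a chain for $t=t_0+n\beta$. Take a shortest chain in it. All but $O(1)$
of its $n+O(1)$ links are forward links of length $\beta$.

If $\beta$ is the delay of a line leaving $o$, one of these links begins with a
spike of $o$ at time $n\beta/2+O(1)$. This contradicts $F_t=1$. If $\beta$ is the
delay of a hidden autapse, (P3) applies to $n-O(1)$ members. Their companions lie
outside the chain, since otherwise a Z-link would shorten it. The cluster then
has at least $2n-O(1)$ members, again a contradiction. So $\beta\in\G_0$.

The group generated by the singular points therefore contains $\Gamma_0$. From
the values $T_e$ it obtains first the delays of the lines leaving $o$, and then
those of the hidden autapses.
\end{proof}

\subsection{Chains with a backward run}

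The total delay of a cycle does not depend on the order of its neurons and
lines. To detect this order we let the chain go back in time at one neuron and
recover the lost time at another. Timeliness forces these two events to occur in
that order.

\begin{lemma}\label{back}
Let $u\ne v$ be hidden neurons, and let $g$ be a line of $A_v$ or $B_v$. Let
$j,m,n\ge0$ be integers with $j\Delta_g<m\tau_u$ and $n\tau_v>(m+2)\tau_u$. Put
\[
t=\rho_v+j\Delta_g+n\tau_v-m\tau_u-\alpha_u,\qquad k=\deg\rho_v+j+m+n+1 .
\]

(a) If $\ord t\le k$, then $u$ lies on $A_v$.

(b) Let $(u,v)$ be the last line of $A_v$. If $j=0$, or if $g$ is a line of $B_v$
whose origin is not on $A_u$, then $\ord t=k$.

(c) If $g=(u,v)$ is the last line of $A_v$ and $j\Delta_g>\alpha_u$, then
$\ord t>k$.
\end{lemma}

\begin{proof}
Consider any chain for $t$ with at most $k$ links. We have $\|t\|=k$ if
$\alpha_u>0$, and $\|t\|=k-1$ otherwise. The number of links other than Z-links
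is at least $\|t\|$ and has the same parity, so it equals $\|t\|$. The chain
therefore consists of
\begin{itemize}
\item forward links via lines, of total length $\rho_v+j\Delta_g$;
\item $n$ forward M-links at $v$ and $m$ backward M-links at $u$;
\item at most one \emph{special} link, which is a backward link via the autapse
of $u$ if $\alpha_u>0$, and a Z-link otherwise.
\end{itemize}

The forward R-links form a closed route through $o$ and $v$, whose delay is at
least $\rho_v$. Suppose it uses $g$ more often than $A_vB_v$ does, by $i>0$. By
balance at each neuron, the lines of $A_vB_v$ that it omits contain $i$ detours
for $g$. By (C2) its delay is then less than $\rho_v$, which is impossible. So it
uses no line more often than $A_vB_v$ does, and hence it is $A_vB_v$. The
remaining links via lines are $j$ L-links via $g$. The neuron $v$ is visited once.

A backward M-link arrives at a member that does not fire. By (P1), only another
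backward M-link or the special link can follow. Thus the $m$ backward M-links
form one run, followed by the special link. In particular, the chain has exactly
$k$ links.

Suppose this run comes after the visit to $v$. The part of the chain after the
special link lasts at most $D(u,o)+j\Delta_g$. So the latest member of the run has
time at least $t-D(u,o)-j\Delta_g+m\tau_u>t-D(u,o)$, and its M-link is not
timely. Hence the run occurs on $A_v$. With Theorem~\ref{trace}(a), this proves (a).

(c) Here the L-links are at $u$. If some were made at a second visit to $u$, on
$B_v$, the last would end at time $t-D(u,o)$. It would not be timely, since then
$D(v,o)>D(u,o)$. So all are made at the first visit. If one precedes the backward
run, then $u$ fires $\Delta_g<\tau_u$ before the latest member of the run. If all
follow the special link, then $u$ fires $j\Delta_g-\alpha_u\in(0,m\tau_u)$ after
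the earliest member of the run. Both cases contradict (P2). So no chain has $k$
or fewer links.

(b) If $j>0$, the origin of $g$ is visited once. If it is $v$, the L-links come
after the M-links, by (P1). So the positions of the chain are unique. Put
$e=(u,v)$ and $s=D(o,u)$. The backward run starts at $y=(u,s)$. The run at $v$
covers the time interval
\[
\bigl(s-m\tau_u-\alpha_u+\Delta_e,\ \ s-m\tau_u-\alpha_u+\Delta_e+n\tau_v\bigr),
\]
which contains $s+\Delta_e$. By (P2) and (C1), the line $e$ is empty at time $s$.
If $y$ fired, it would reset $v$ during the run at $v$. Hence $y$ does not fire.

This fixes all the sides. Since no member of the backward run fires, all its
gaps exceed $\tau_u$. By (P2), $y$ precedes the reset that arrives along $A_u$.
Also by (P2), the earliest member of the run follows the spike or reset supplied
by the special link. The remaining sides are fixed as in Lemma~\ref{sign}. So
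(\ref{chainsum}) has at most one nonzero term, and the Appendix shows that its
probability is positive.
\end{proof}

\section{Results}

\subsection{Identification of the network}

\begin{theorem}\label{main}
Let $\N$ and $\N'$ be finite, strongly connected inhibitory networks of binding
neurons, as in Sec.~\ref{methods}, with arbitrary positive input intensities.
Let each satisfy (C1)--(C3). If their recorded neurons $o$ and $o'$ have the same
stationary ISI distribution, then there is a bijection $V\to V'$ which takes $o$
to $o'$ and preserves the directed lines, their delays, the memory times and the
thresholds.
\end{theorem}

\begin{proof}
Primes refer to $\N'$. By Lemma~\ref{diff} the densities agree outside a finite
set, so all jumps and orders agree. By Lemma~\ref{persistent}, the networks have
the same $\Gamma$, $\G_0$ and $\Gamma_0$.

We may assume $\min\tau_v\ge\min\tau'_v$. Every memory time of $\N$ lies in
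$\G_0$, so it is a basic time of $\N'$. By (C1) for $\N'$ it is a memory time
there. Label neurons by their memory times, so that $V\subset V'$.

\emph{Step 1. The recorded neuron.}
By Lemma~\ref{echo}(e), $\alpha_o=\alpha'_{o'}$ and $\ord(\alpha_o+\tau_o)=2$.
If $o$ were hidden in $\N'$, a chain for this value in $\N'$ would need an M-link
at $o$ and at least two R-links. Hence $o=o'$.

\emph{Step 2. The lines leaving $o$.}
Let $e=(o,v)$ be a line of $\N$ with $v\ne o$, and put $t=T_e$. The cycle $eB_v$
has $k=\deg t\ge2$ neurons. Let $t'_b$ be the coordinates of $t$ in the basis
$\G'$. Let $S$ be the set of hidden neurons $x$ of the cycle with
$t'_{\tau_x}=0$. By Lemma~\ref{echo}(c), the value $t+\sum_{x\in S}\tau_x$ has
order $k+|S|$. So $\N'$ has a chain for it with at most $k+|S|$ links.

This chain has an M-link at every hidden neuron of the cycle. It thus visits $k$
neurons and has at least $k$ R-links between different neurons. Consequently it
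has exactly $k$ such R-links, one M-link at each $x\in S$, and nothing else. Only
its first and last links touch $o$. The last link cannot be a backward one,
because it would not be timely. So all R-links except possibly the first have
their lengths in $\G_0$. Since $t\notin\Gamma_0$, the first is a forward link via
some line $e'=(o,v')$ of $\N'$, $v'\ne o$. Hence
\[
t=\Delta'_{e'}+w,\qquad w\in\Gamma_0,\quad \|w\|\le k-1 .
\]

Write $T'_{e'}=\Delta'_{e'}+w'$, where $w'=D'(v',o)\in\Gamma_0$. Its order is
$1+\deg w'$, while its degree in $\N$ is $k-\deg w+\deg w'$. By (\ref{lower}),
$\deg w\ge k-1$, and so $\deg w=k-1$. Thus $\deg'=\deg$ on the coset
$t+\Gamma_0$. Both networks have the same tight values in this coset, and the
least of them is $t=T'_{e'}$.

The cycle $e'B'_{v'}$ therefore has $k$ neurons. Apply the direct part of
Lemma~\ref{echo}(c) to $\N$ and the converse part to $\N'$. The values $t+\tau_x$
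show that the two cycles have the same neurons. The values $t+\Delta_c$ then show
that the $k-1$ delays of $B_v$ are those of $B'_{v'}$. Subtracting them from $t$
gives $\Delta_e=\Delta'_{e'}$.

\emph{Step 3. The remaining basic times.}
Let $\G_1$ consist of $\G_0$ and the delays of the lines leaving $o$ in $\N$. We
have shown that $\G_1\subset\G'$. Let a hidden neuron $v$ of $\N$ have an
autapse, and put $\beta=\alpha_v+\tau_v$. Lemma~\ref{echo}(d) and (\ref{lower})
give $\|\beta\|'\le2$. The expansion of $\beta$ in $\G'$ contains some
$b'\notin\G_1$. This $b'$ is a delay of $\N'$, so $b'<\tau_v<\beta$. It follows
that $\beta=\pm b'+b$ with $b\in\G'$.

If $b\ne\tau_v$, then $\rho_v+\alpha_v=\rho_v\pm b'+b-\tau_v$ has norm
$\deg\rho_v+3$ in $\N'$. But its order is $\deg\rho_v+1$ by Lemma~\ref{echo}(a).
So $b=\tau_v$ and $\alpha_v=b'\in\G'$. Hence $\G\subset\G'$. Both sets are bases
of $\Gamma$, so $\G=\G'$. From now on, coordinates and tight values are the same
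in both networks.

\emph{Step 4. Neurons, cycles and autapses.}
Define a homomorphism $\partial:\Gamma\to\mathbb Z^V$ by $\partial\tau_v=0$ and
$\partial\Delta_{(u,v)}=[v]-[u]$. For each $b\in\G$ take the least tight value
with a positive coordinate at $b$. Let $K$ be the group generated by these
values. It is the same for both networks.

We claim that $K=\ker\partial$. By Lemma~\ref{echo}, its generators are the $T_e$
and the $\rho_v+\tau_v$, all of which lie in $\ker\partial$. Each $\rho_v$ equals
$T_e$ for the line $e$ that leaves $v$ on the fastest closed route through $o$
and $v$. Hence $\rho_v,\tau_v\in K$. Finally, let
$\sum_en_e\Delta_e\in\ker\partial$, and let $c_v$ be the sum of $n_e$ over the
lines leaving $v$. Then
\[
\sum_en_e\Delta_e=\sum_en_eT_e-\sum_{v\ne o}c_v\rho_v\in K .
\]

The memory times are exactly the elements of $\G_0\cap K$, so $V=V'$. Label the
lines by their delays. The autapses correspond to $(\G\setminus\G_0)\cap K$, and
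the other lines leaving $o$ to $\G\setminus(\G_0\cup K)$. These two sets are thus
common to both networks. So is every $\rho_v$, by Lemma~\ref{echo}(b).

Suppose the autapse of a hidden neuron $v$ in $\N$ belongs to $x\ne v$ in $\N'$.
By Lemma~\ref{echo}(d), $\N'$ has a forward chain for
$\rho_v+n(\alpha_v+\tau_v)$ which contains its whole cluster. None of its $n$
links via this autapse is followed by another one, by (P3), or by an M-link at
$v$. So $n\le\deg\rho_v+1$, which fails for large $n$. Hence $\alpha_v=\alpha'_v$
for all $v$. The two networks now play symmetric roles.

\emph{Step 5. The order of the neurons.}
Let $(u,v)$ be the last line of $A_v$. If $u$ is hidden, apply
Lemma~\ref{back}(b) with $j=0$ to $\N$, and Lemma~\ref{back}(a) to $\N'$. This
shows that $u$ lies on $A'_v$, as is trivially true for $u=o$. By induction all
neurons of $A_v$ lie on $A'_v$, and the converse holds by symmetry. Since this is
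so for every $v$, the routes $A_v$ and $A'_v$ visit the same neurons in the same
order.

\emph{Step 6. The ends of the lines.}
We show by induction on the number of lines of $A_v$ that its last line $e$ is
also the last line $g$ of $A'_v$. If $A_v$ has one line, then both are the only
line leaving $o$ that occurs in $\rho_v$.

Otherwise let $u\ne o$ precede $v$, and suppose $g\ne e$. The line $g$ occurs in
$\rho_v$, and by the induction hypothesis it is not on $A_u$. So in $\N$ it lies
on $B_v$. Let $x$ be its origin in $\N$. Then $x$ is hidden and $g$ occurs in
$\rho_x$. In $\N'$ the closed route $A'_xB'_x$ therefore contains $g$ and passes
through $v$, whence $\rho_x\ge\rho_v$. If $x$ were on $A_u$ as well as on $B_v$,
we would have $\rho_x<\rho_v$. So $x$ is not on $A_u$.

Choose $j$ with $j\Delta_g>\alpha_u$, and then $m,n$ as in Lemma~\ref{back}. Part
(b) of that lemma for $\N$ gives $\ord t=k$. Part (c) for $\N'$ gives $\ord t>k$
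for the same $t$ and $k$. This contradiction shows that $g=e$.

The routes $A_v$ thus form a spanning tree whose lines have the same origins and
ends in both networks. Let $c=(u,v)$ be any line of $\N$ with $u\ne v$. Then
\[
D(o,u)+\Delta_c-D(o,v)\in\ker\partial=K=\ker\partial' .
\]
Hence $\partial'\Delta_c=[v]-[u]$, so $c$ leads from $u$ to $v$ in $\N'$ too.

\emph{Step 7. The thresholds.}
They are given by (\ref{threshold}).
\end{proof}

\subsection{Properties of the ISI density}

\subsubsection{Dense singularities}

\begin{corollary}\label{dense}
Let a network of Sec.~\ref{methods} satisfy (C1)--(C3), and let some hidden
neuron receive no line from $o$. Then the singular points of $P$ are dense in a
half-line. On no subinterval of it is $P$ infinitely differentiable.
\end{corollary}

\begin{proof}
Let $v$ be such a neuron. Its predecessor $u$ on $A_v$ is hidden. By
Lemma~\ref{back}(b), the points $\rho_v-\alpha_u+n\tau_v-m\tau_u$ with $m\ge1$ and
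$n\tau_v-m\tau_u>2\tau_u$ are singular. Since $\tau_v/\tau_u$ is irrational, they
are dense in $[\rho_v-\alpha_u+2\tau_u,\infty)$.
\end{proof}

Such a network therefore admits no piecewise analytic formula of the kind found
in \cite{VK}. Each single derivative of $P$ still has only finitely many jumps,
by Lemma~\ref{diff}.

\subsubsection{One neuron with an autapse}

As a check, take $V=\{o\}$, $N_o=2$ and one line, and drop the subscripts. Let
$a$ be the probability that a spike finds the line empty. By the Mecke formula,
$x_*$ fires and launches the line with probability $a\nu/\lambda$. The chain for
$\Delta$ needs exactly one Poisson input in $(0,\Delta)$. The chain for
$\Delta+n\tau$, $n\ge1$, needs at most one input there and none during the run.
So (\ref{chainsum}) gives
\[
J_1(\Delta)=-a\lambda^2\Delta\,e^{-\lambda\Delta},\qquad
J_{n+1}(\Delta+n\tau)=-a\lambda^{n+1}(1+\lambda\Delta)\,e^{-\lambda(\Delta+n\tau)} .
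\]
Both values agree with the explicit density of \cite{VK}.

\section{Discussion}

The jump found in \cite{VK} is the first member of a hierarchy. A cycle through
hidden neurons also leaves a jump, in a higher derivative. Rational independence
turns the position of a jump into a list of delays and memory times. Causality
then tells in which order they are met. The chains used in the proof give terms
of a single sign, and this is why no input intensities have to be excluded.

Theorem~\ref{main} concerns the exact density. Distant parts of the network
appear only in high derivatives, and we give no bound on the recording time
needed to detect them. We do not claim that the input intensities of the hidden
neurons are determined. We also do not know whether (C1)--(C3) can be dropped.
Excitatory lines, random delays and leaky integrate-and-fire neurons are not
covered.

\subsection{Conclusions}

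For strongly connected inhibitory networks of binding neurons, the jumps of all
derivatives of the ISI density are given by an exact finite sum. Among networks
satisfying (C1)--(C3), these jumps determine the number of neurons, the wiring,
the delays, the memory times and the thresholds. For this class, the question of
\cite{VK} has the following answer: every one of these details affects the ISI
density of any chosen neuron, and no change of the other details or of the input
intensities can compensate for it.

\appendix
\section{}

We show that the chains used in Lemmas~\ref{echo} and \ref{back}(b) occur with
positive probability, and we prove (\ref{threshold}).

\subsection{Auxiliary inputs}

Fix the positions of one of these chains, with the sides found above. They
prescribe which members fire. We call these spikes \emph{planned}. Choose the
Poisson inputs as follows.

For each planned spike of a neuron $v$ that does not end a run, put $N_v-1$
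inputs within a short time $\delta$ before it. For a run at $v$ with members at
times $s,s+\tau_v,\dots,s+n\tau_v$, put $p=N_v-2$ inputs in each period, at times
\begin{equation}\label{offsets}
s+(l-1)\tau_v+r_{il},\qquad
\frac{(i-1)\tau_v}{p}<r_{i1}<\dots<r_{in}<\frac{i\tau_v}{p},
\end{equation}
where $1\le i\le p$ and $1\le l\le n$. Below we sometimes plan an additional
spike, produced by $N_v$ inputs close to a generic moment. Allow no other inputs
in a time interval which begins more than $\max\tau_v$ before all of these and
ends after all of them. This event has positive probability.

An input (\ref{offsets}) with $l>1$ is more than $\tau_v$ later than its
$(N_v-1)$-th predecessor. One with $l=1$ has too few predecessors since the memory
was cleared. So none of them fires. Consecutive members of the run have exactly
$N_v-2$ inputs between them, as an active M-link requires.

Each of our chains uses each basic time in one direction only. By (C3),
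nonconsecutive members can then be linked only across a Z-link. Such a link has
no effect: it is an M-link from a firing member or an R-link from a nonfiring one.
So for small $\delta$ no reset separates a planned spike from its auxiliary
inputs. Every run ends with a spike or a reset, so no stored input is left over.
No spike of $o$ is planned in $(0,t)$.

All links are timely. In a regular forward part that ends at $z$, the rest of
the chain supplies the required route. For Lemma~\ref{echo}(e) timeliness is
immediate. In Lemma~\ref{back}(b), a member up to the end of the special link lies
at a neuron $x$ of $A_u$, at time at most $D(o,x)$, and
$D(o,x)+D(x,o)\le\rho_v<t$.

By induction in time, exactly the planned spikes occur and the members form a
chain, provided that:
\begin{itemize}
\item[(S1)] each line that the chain has to launch is empty at that moment;
\item[(S2)] no planned spike of a neuron, and no reset of it, falls inside a run
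at that neuron.
\end{itemize}

\subsection{Conditions (S1) and (S2)}

We use the following \emph{blocking} device. Suppose the first planned spikes of
a neuron are at times $s+i\Delta_e$, $0\le i\le n$, and each must launch $e$. Let
$c$ be another line leaving this neuron. Then one can arrange that $c$ is empty
again before time $s+(n+1)\Delta_e$.

To see this, put $q=\lceil\Delta_c/\Delta_e\rceil$, and let $r$ be the remainder
of $n+1$ modulo $q$. If $r>0$, plan an additional spike slightly after
$s+(r-1)\Delta_e-\Delta_c$. Since $r\Delta_e<\Delta_c$, the line $e$ is empty
again at time $s$. Whether or not $r>0$, the line $c$ accepts exactly the spikes
with $i\equiv r\pmod q$. As $\Delta_c<q\Delta_e$, the claim follows.

\emph{Lemma~\ref{echo}(a).} There are no runs. The route $A_u\,e\,B_v$ visits each
hidden neuron at most twice, so (S1) can fail only at a second visit. If the same
line is needed at both visits, it is already empty. Otherwise apply blocking at
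the first visit, with $c$ the line needed at the second.

\emph{Lemma~\ref{echo}(b).} Let $v$ be hidden. Only the neurons of $A_v$ before
$v$ fire before the run ends. Since $A_v$ has no shortcuts, the only reset of $v$
up to then is the one that starts the run. By (C1) all lines are empty when the
run ends. For $v=o$ the same argument applies, except that $o$ may have an
autapse slower than $\rho_o$. Blocking at $x_*$ empties it before the run begins.

\emph{Lemma~\ref{echo}(c).} Each hidden neuron is visited once, so (S1) holds.
Before its run ends, a neuron $x\in S$ can be reset only by its predecessor or by
a line from $o$. If $x\ne v$, the latter reset precedes the run, by (C2).

\emph{Lemma~\ref{echo}(d).} Choose the chain that arrives at $v$ with a spike and
then repeats $n$ times an autapse link followed by an M-link. Successive spikes
of $v$ are more than $\tau_v$ apart, so (C1) gives (S1). The only resets of $v$
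before its last spike are those of the R-links of the chain, which gives (S2).
The chain of Lemma~\ref{echo}(e) satisfies both conditions directly.

\emph{Lemma~\ref{back}(b).} Put $s=D(o,u)$. The run at $v$ ends later than
$s+\tau_u$. The planned spikes before its end are one for each neuron of $A_u$
other than $u$, and one of $u$ at time $s-m\tau_u-\alpha_u$. Since $A_v$ has no
shortcuts, these reset $u$ only at the ends of its run, and $v$ only at the
beginning of its run. This gives (S2). All these spikes precede time $s$, so by
(C1) all lines are empty when the run at $v$ ends. The route $B_v$ visits each
neuron once, which gives (S1).

\subsection{Proof of Eq.~(\ref{threshold})}

By (\ref{chainsum}), $|J_{\deg t_n}(t_n)|=C\lambda_v^n\pi_n$, where $C>0$ does not
depend on $n$ and $\pi_n$ is the probability of the chain. Put $p=N_v-2$.

In the construction above, the planned spikes before the run do not depend on
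$n$, and those after it are only translated. So $\delta$ can be fixed. The offsets
(\ref{offsets}) have volume $\bigl((\tau_v/p)^n/n!\bigr)^p$, read as 1 if $p=0$.
The time interval involved has length $O(n)$. Hence $\pi_n\ge c^n/(n!)^p$ for some
$c>0$.

Conversely, in any realization of the chain, each period of the run contains
exactly $p$ Poisson inputs of $v$, and none of them fires. The $(N_v-1)$-th
predecessor of the $i$-th input of a period is the $i$-th input of the previous
period. By (P2) and (F), they are more than $\tau_v$ apart. So for each $i$ the
offsets increase from period to period, and
$\pi_n\le\bigl((\lambda_v\tau_v)^n/n!\bigr)^p$. The two bounds give
(\ref{threshold}).

\end{document}
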